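\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}

\title{Exact convergence exponents for single--server systems with scale--invariant discontinuous service intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single--server system is considered with Poisson arrivals of rate $\lambda$ and service intensity $g(n/(1+x))/(1+x)$. Here $n$ is the number of customers, $x$ is the elapsed service time, and $g$ is a bounded Borel function with $\inf g>1+\lambda$. For almost every admissible $\lambda$, the total variation distance to stationarity is $t^{1-g(\lambda)+o(1)}$. If $g$ jumps at $\lambda$ and has a limit at infinity, the exponent is found from an equation in Gamma functions and has a phase transition. For a step function $g$ beyond the transition, the rate is determined up to constants and contains an explicit power of $\ln t$; a queue of length $n$ is then built by about $\log_2\ln n$ long services. The proofs use two-sided variational bounds which also allow state--dependent arrivals.
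\end{abstract}

\section{Introduction}
A natural extension of $M/G/1$ is obtained by letting the arrival intensity $\lambda(n,x)$ and the service intensity $h(n,x)$ depend on the number of customers $n$ and on the elapsed service time $x$. Veretennikov and Zverkina \cite{VZ}, continuing \cite{Ve13}, studied this system for arbitrary bounded Borel intensities, one motive being that optimal controls tend to be discontinuous. They showed that if $\lambda\le\Lambda$, $h\ge C_0/(1+x)$ and $C_0>2^{k+1}(1+\Lambda2^k)$ with $k>1$, then the distance to stationarity is $O(t^{-k-1})$. Upper bounds of this kind were later obtained for more general arrivals \cite{Ve16} and for infinitely many servers \cite{Zv}. The exponent in \cite{VZ} depends only on $\Lambda$ and $C_0$, so it does not distinguish a discontinuous intensity from a smooth one. Our question is: {\em what is the true exponent of a given system, and can a discontinuity be seen in it?}

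We answer it for the intensities which have the scaling of the bound $C_0/(1+x)$, namely,
\begin{equation}\label{hom}
\lambda(n,x)\equiv\lambda>0,\qquad h(n,x)=\frac1{1+x}\,g\Big(\frac n{1+x}\Big),\qquad \inf g>1+\lambda,
\end{equation}
where $g$ is a bounded Borel function on $(0,\infty)$. If $\lambda$ is a Lebesgue point of $g$, the exponent is $g(\lambda)-1$, however irregular $g$ may be elsewhere. If $g$ has one-sided limits $a=g(\lambda+)$, $b=g(\lambda-)$ and a limit $g_\infty$ at infinity, the exponent is
\begin{equation}\label{answer}
\min(\alpha-1,\ a+g_\infty-2),\quad\mbox{where}\quad
\frac{\Gamma(a-\alpha+\frac12)}{\Gamma(a-\alpha)}+\frac{\Gamma(b-\alpha+\frac12)}{\Gamma(b-\alpha)}=0
\end{equation}
and $\alpha$ is the smallest root. When $g$ is a single step and the second term of the minimum is strictly smaller, we also find the logarithmic factor in the rate. Every real power of $\ln t$ occurs.

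The informal reason is as follows. During a long service the state moves along the line $n=\lambda(1+x)$, and its fluctuations across this line produce $\alpha$. However, a service which starts with $j$ customers needs time of order $j^2$ to reach the line. If the server is slow above the line, the cheapest way to the level $n$ may therefore pass through the levels $\dots,n^{1/4},n^{1/2}$.

For independent service times, polynomial rates are governed by moments of the busy period \cite{Th}, and in $M/G/1$ with a regularly varying service tail the busy period has the same tail index as one service \cite{MT}. This is an instance of the principle of a single big jump; see \cite{FKZ} for a version with modulation. Bhattacharya, Palmowski and Zwart \cite{BPZ} found a persistence problem for random walks which requires of order $\ln n$ big jumps and has a probability of lognormal type. In our problem the number of jumps is of order $\ln\ln n$, and the decay remains polynomial. The equation for $\alpha$ in (\ref{answer}) is known: it gives the principal eigenvalue of the Ornstein--Uhlenbeck operator with a step potential, see Majumdar and Bray \cite[eq.~(51)]{MB} and also \cite{DGL}. Passing to this operator by a logarithmic change of time is a classical device, cf.\ Breiman \cite{Br}. The exponents for the queue, the transition and the logarithmic factor appear to be new.

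Section 2 describes the model and states the results, and Section 3 contains five lemmas. The three theorems are proved in Sections 4--6 and the corollary in Section 7.

\section{The setting and main results}

\subsection{General intensities}
The process $X_t$ takes values in ${\mathcal X}=\{O\}\cup\{(n,x):n\ge1,\ x\ge0\}$, where $O=(0,0)$ is the idle state. It leaves $O$ for $(1,0)$ at a rate $\lambda_0>0$. For $n\ge1$ the component $x$ grows with unit speed, and the process jumps to $(n+1,x)$ with intensity $\lambda(n,x)$ and to $(n-1,0)$ with intensity $h(n,x)$. Both intensities are bounded and Borel, so the process is strong Markov \cite[Theorem 1]{VZ}. We assume that for $n\ge1$
\begin{equation}\label{A}
0<\lambda_*\le\lambda(n,x)\le\Lambda,\qquad h(n,x)\ge\frac{C_0}{1+x},\qquad C_0>1+\Lambda .
\end{equation}
The condition on $C_0$ is weaker than in \cite{VZ}, while the lower bound $\lambda_*$ is an additional one. The law of $X_t$ with $X_0=X$ is denoted by $\mu^X_t$. Positive constants $c,C$ may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.

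Let $S_n(y)$ be the probability that a service started at the level $n$, i.e., in the state $(n,0)$, lasts longer than $y$. For $0\le\theta<1$, let $\underline I(\theta)$ and $\overline I(\theta)$ be the lower and upper limits of
\[
-\ln S_n(y)/\ln y\qquad\mbox{as}\quad y\to\infty,\quad \ln n/\ln y\to\theta .
\]
They belong to $[C_0,\infty]$. Put
\[
\underline\kappa=\inf_{0\le\theta<1}\frac{\underline I(\theta)-1}{1-\theta},\qquad
\overline\kappa=\inf_{0\le\theta<1}\frac{\overline I(\theta)-1}{1-\theta}.
\]

\begin{thm}\label{T1}
Under (\ref{A}) there is a unique stationary distribution $\mu$, and for every $X\in{\mathcal X}$
\[
\underline\kappa\le\liminf_{t\to\infty}\frac{-\ln\|\mu^X_t-\mu\|_{TV}}{\ln t}
\le\limsup_{t\to\infty}\frac{-\ln\|\mu^X_t-\mu\|_{TV}}{\ln t}\le\overline\kappa .
\]
\end{thm}

If $\|\mu^X_t-\mu\|_{TV}=t^{-\kappa+o(1)}$ for every $X$, we call $\kappa$ the {\em convergence exponent}.

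\subsection{Scale--invariant intensities}
Now assume (\ref{hom}), so that (\ref{A}) holds with $\lambda_*=\Lambda=\lambda$ and $C_0=\inf g$. One-sided limits of $g$ are needed only in the mean:
\begin{equation}\label{L}
\frac1\delta\int_0^\delta\big(|g(\lambda+r)-a|+|g(\lambda-r)-b|\big)\,dr\to0,\qquad\delta\downarrow0 .
\end{equation}
The function
\[
G(s)=\frac{\Gamma(s+\frac12)}{\Gamma(s)}=\frac1{2\sqrt\pi}\int_0^\infty\frac{(1-e^{-st})\,e^t}{(e^t-1)^{3/2}}\,dt,\qquad s>-\tfrac12,
\]
increases strictly from $-\infty$ to $\infty$, and $G(0)=0$. Hence the equation
\begin{equation}\label{alpha}
G(a-\alpha)+G(b-\alpha)=0
\end{equation}
has exactly one root $\alpha<\min(a,b)+\frac12$. It equals $a$ if $a=b$, and otherwise lies strictly between $a$ and $b$.

\begin{thm}\label{T2}
Assume (\ref{hom}) and (\ref{L}).

(i) If $b\le a$, the convergence exponent is $\kappa=\alpha-1$. In particular, for any bounded Borel $g$ with $\inf g>1$, we have $\kappa=g(\lambda)-1$ for almost all $\lambda\in(0,\inf g-1)$.

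(ii) If $b>a$ and $g(r)\to g_\infty$ as $r\to\infty$, then $\kappa=\min(\alpha-1,\ a+g_\infty-2)$.
\end{thm}

The next result concerns a server with two regimes.

\begin{thm}\label{T3}
Assume (\ref{hom}) with $g=a$ on $(\lambda,\infty)$ and $g=b$ on $(0,\lambda]$, where $1+\lambda<a<b$ and $\alpha>2a-1$ (which forces $a<3/2$). Then for every $X$, with constants depending on $X$,
\[
\|\mu^X_t-\mu\|_{TV}\asymp t^{2-2a}(\ln t)^{\log_2\Theta},\qquad t\ge2,
\]
where
\[
\Theta=\frac{(\lambda/2)^a\,\Gamma(\frac32-a)}{\sqrt\pi\,(a-1-\lambda)}\cdot\frac{b-a}{b+1-2a}\cdot\frac{G(b+1-2a)}{G(b+1-2a)+G(1-a)} .
\]
\end{thm}

Call the {\em parent} of a service started at a level $n\ge2$ the last earlier service started at a level below $n$. Taking parents repeatedly, we obtain starting levels $n=J_0>J_1>\dots>1$. Let $L$ be the number of indices $i$ with $J_{i+1}\le J_i/2$; during each of the corresponding services the queue has at least doubled. Let $Q_n$ be the distribution of $(J_i)$ given by long-run frequencies among the services started at the level $n$.

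\begin{cor}\label{C1}
Under the assumptions of Theorem \ref{T3}, $L/\log_2\ln n\to1$ in $Q_n$--probability as $n\to\infty$.
\end{cor}

\begin{rem}
The exponent need not be monotone in the arrival rate on any interval. If $g$ takes only the values $3$ and $4$, each on a set of positive measure in every interval, then $\kappa$ takes both values $2$ and $3$ on every subinterval of $0<\lambda<2$.
\end{rem}

\begin{rem}
Let $g$ be the step function above with $\lambda=1/5$ and $a=5/4$. Since $G(3/4)=-G(-1/4)$, we have $\alpha=2a-1$ at $b=9/4$. So $\kappa$ increases strictly from $1/4$ to $1/2$ as $b$ runs from $5/4$ to $9/4$, and equals $1/2$ for all larger $b$. For fixed $a,b$ as in Theorem \ref{T3}, the value $\Theta$ runs over $(0,\infty)$ as $\lambda$, together with the position of the step, runs over $(0,a-1)$. Under the stronger condition on $C_0$ in \cite{VZ}, the minimum in Theorem \ref{T2}(ii) is always $\alpha-1$, because $\alpha<a+\frac12$.
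\end{rem}

\section{Auxiliary results}
Consider a busy period started at $(1,0)$. Let $B$ be its length and $M$ the number of services in it. Let $\sigma_i$ be the duration of the $i$-th service and $A_i$ the number of arrivals during it. We generate each service by thinning its own two independent Poisson random measures, one for arrivals and one for departure. The points under the graphs of $\Lambda$ and $C_0/(1+x)$ give, respectively, a Poisson process $\Pi_i$ of rate $\Lambda$ and a first point $\hat\sigma_i$ with $P(\hat\sigma_i>y)=(1+y)^{-C_0}$. All of these are independent, and
\[
\sigma_i\le\hat\sigma_i,\qquad A_i\le\Pi_i(\sigma_i)\le\hat A_i:=\Pi_i(\hat\sigma_i),\qquad \rho:=E\hat A_i=\frac{\Lambda}{C_0-1}<1 .
\]
By Wald's identity, $EM$ and $EB$ are finite.

Let $\tau$ be the hitting time of $O$. A busy period passes through any given state $X\ne O$ with positive probability, whence
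\begin{equation}\label{start}
P_X(\tau>t)\le C_XP(B>t).
\end{equation}
Thus the process is regenerative from any initial state, with an absolutely continuous cycle length of mean $\bar m=\lambda_0^{-1}+EB$. By \cite[Ch.~VI]{As}, it converges in total variation to a unique stationary law $\mu$, which is the mean occupation measure of a cycle divided by $\bar m$.

Let $\nu_n\in(0,\infty)$ be the mean number of services in a busy period which start at the level $n$. Then
\[
p(y)=\sum_{n\ge1}\nu_nS_n(y)
\]
is the mean number of services longer than $y$. The first lemma reduces everything to this function. Its proof combines the truncation method of Fuk and Nagaev \cite{FN} with a standard renewal coupling, cf.\ \cite{Li}.

\begin{lem}\label{L1}
Assume (\ref{A}) and let $X=(n,x)$. Then
\[
\|\mu^X_t-\mu\|_{TV}\ge c\int_{x+t}^\infty p(y)\,dy .
\]
If $p(y)=O(y^{-k-1}\ln^\beta y)$ with $k>0$ and $\beta\in\mathbb R$, then $\|\mu^X_t-\mu\|_{TV}=O(t^{-k}\ln^\beta t)$.
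\end{lem}
{\bf Proof. A.} The set of states with elapsed time greater than $x+t$ has $\mu^X_t$--measure zero and $\mu$--measure $\bar m^{-1}\int_{x+t}^\infty p(y)\,dy$. This gives the lower bound.

\medskip\noindent{\bf B.} Let us show that
\begin{equation}\label{busy}
P(B>t)=O(t^{-k-1}\ln^\beta t).
\end{equation}
Choose $\varepsilon_0>0$ with $\Lambda':=\Lambda+\varepsilon_0<C_0-1$, then $1<r<\min(2,C_0)$, and $\gamma>0$ with $\gamma\Lambda'<r-1$. For large $y$ put
\[
\zeta_i=\Pi_i(\hat\sigma_i\wedge y)-1+\varepsilon_0(\hat\sigma_i\wedge y),\qquad s=\frac{\gamma\ln y}y,\qquad v=\Lambda(e^s-1)+\varepsilon_0s .
\]
Then $v\sim\Lambda's$ and $v^{r-1}e^{vy}\to0$. Since $e^z\le1+z+z^re^z$ for $z\ge0$,
\[
Ee^{s\zeta_i}=e^{-s}Ee^{v(\hat\sigma_i\wedge y)}\le e^{-s}\Big(1+\frac v{C_0-1}+v^re^{vy}E\hat\sigma_i^r\Big)\le1 .
\]
We have $\sum_{i\le M}(A_i-1)=-1$. So, if no service of the busy period exceeds $y$, then $\sum_{i\le M}\zeta_i\ge\varepsilon_0B-1$. The maximal inequality for nonnegative supermartingales gives
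\[
P(B>t)\le p(y)+e^{-s(\varepsilon_0t-1)} .
\]
Taking $y=\varepsilon t$ with $\gamma\varepsilon_0/\varepsilon>k+2$, we obtain (\ref{busy}).

\medskip\noindent{\bf C.} Put $R(u)=(1+u)^{-k}\ln^\beta(e+u)$. By (\ref{start}), (\ref{busy}) and the description of $\mu$, both $P_X(\tau>u)$ and $P_\mu(\tau>u)$ are at most $CR(u)$. Busy periods begin with intensity at most $\lambda_0$, so for all $t$
\[
P_O(\mbox{no visit to $O$ during }[t,t+u])\le\lambda_0\int_u^\infty P(B>s)\,ds\le CR(u).
\]
Also, $p_*:=\inf_tP_O(X_t=O)>0$, since this probability is at least $e^{-\lambda_0t}$ and tends to $\mu(O)>0$.

Take two independent copies of the process, the first started at $X$ and the second stationary. Let $T_0$ be the first idle moment of the first copy, $T_1$ the first idle moment of the second copy in $[T_0,\infty)$, $T_2$ that of the first copy in $[T_1,\infty)$, and so on. Put $\Delta_0=T_0$ and $\Delta_i=T_i-T_{i-1}$. If $\Delta_i=0$ for some $i\ge1$, the copies meet at $T_i$ and all later $\Delta$'s vanish.

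The variable $\Delta_1$ has the law of $\tau$ under $P_\mu$. For $i\ge1$, given $T_0,\dots,T_i$, the copy which was idle at $T_{i-1}$ evolves from that moment with the law $P_O$, because $T_i$ is determined by $T_{i-1}$ and the other copy. Hence, conditionally, $\Delta_{i+1}=0$ with probability at least $p_*$, and $\Delta_{i+1}>u$ with probability at most $CR(u)$. It follows that $P(\Delta_i>u)\le C(1-p_*)^iR(u)$. Since $R(t/m)\le Cm^{k+1}R(t)$ for $m\ge1$, the coupling inequality yields
\[
\|\mu^X_t-\mu\|_{TV}\le2\sum_{i\ge0}P\Big(\Delta_i>\frac t{2(i+1)^2}\Big)\le CR(t).
\]
Lemma \ref{L1} follows.

\medskip
The second lemma is the level crossing recursion for chains of $M/G/1$ type, cf.\ \cite{Ra}, with the estimates which we need. Let $A$ be the number of arrivals during the first service, and put
\[
q_j(n)=P_{(j,0)}(A>n-j),\qquad d_n=P_{(n,0)}(A=0),\qquad d=P(\hat A_1=0),
\]
\[
K(j,n)=\frac{q_j(n)}{d_n}\quad(j<n),\qquad Kf(n)=\sum_{j=1}^{n-1}f(j)K(j,n),
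\]
\[
\omega=\frac1d\sum_{l\ge1}P(\hat A_1>l)=1-\frac{1-\rho}d<1 .
\]

\begin{lem}\label{L2}
Under (\ref{A}), $\nu_n=K\nu(n)$ for $n\ge2$. If $f>0$ and $Kf(n)\le f(n)$ for all large $n$, then $\nu\le Cf$. If $f>0$ and $Kf(n)\ge f(n)$ for all large $n$, then $\nu\ge cf$. Moreover, $d\le d_n\le1$,
\begin{equation}\label{K1}
\sum_{j<n}K(j,n)\le\omega,\qquad K(j,n)\le C(n-j)^{-C_0},
\end{equation}
and for $j\le n/2$
\begin{equation}\label{K2}
S_j(2n/\lambda_*)-e^{-cn}\le q_j(n)\le S_j(n/(4\Lambda))+e^{-cn}.
\end{equation}
\end{lem}
{\bf Proof.} The successive starting levels form a Markov chain with increments $A_i-1$, which runs from $1$ to $0$. For $n\ge2$ it enters the set $\{n,n+1,\dots\}$ as many times as it leaves it, and it can leave only by the step $n\to n-1$. Taking expectations gives $\nu_nd_n=\sum_{j<n}\nu_jq_j(n)$. Both comparison statements follow by induction on $n$.

The domination $A\le\hat A_1$ gives $d_n\ge d$ and $q_j(n)\le P(\hat A_1>n-j)$. This implies (\ref{K1}), because
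\[
P(\hat A_1>l)\le P(\hat\sigma_1>l/(2\Lambda))+P(\Pi_1(l/(2\Lambda))>l)\le Cl^{-C_0}.
\]
During a service, the arrivals contain a Poisson process of rate $\lambda_*$ and are contained in one of rate $\Lambda$. Up to exponentially small probabilities, the former has at least $n$ points by the time $2n/\lambda_*$, and the latter has at most $n/2$ points by the time $n/(4\Lambda)$. This gives (\ref{K2}) and completes the proof.

\medskip
For the rest of the section assume (\ref{hom}) and (\ref{L}). Let $(N_u,\ u\ge1)$ be a Poisson process of rate $\lambda$ with $N_1=n$; the variable $u$ stands for $1+x$. Conditioning on the arrivals, we get
\begin{equation}\label{FK}
S_n(y-1)=E\exp\Big(-\int_1^yg(N_u/u)\,\frac{du}u\Big).
\end{equation}
Denote
\[
\xi_u=N_u-\lambda u,\qquad V(z)=a\,1(z>0)+b\,1(z\le0),
\]
\[
e_u=|g(N_u/u)-V(\xi_u)|+1(|\xi_u|\le1).
\]
An event is called {\em negligible} if its probability is $O(y^{-m})$ for every $m$, uniformly in the initial levels under consideration. The third lemma allows us to replace the Borel function $g$ by a step. Its first part plays the role which Krylov's estimate has for diffusions.

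\begin{lem}\label{L3}
For every $\varepsilon>0$, the event $\{\int_n^ye_u\,du/u>\varepsilon\ln y\}$ is negligible for $1\le n\le y$.
\end{lem}
{\bf Proof. A.} Let $\varphi\ge0$ be Borel and vanish outside $[\lambda/2,2\lambda]$. We claim that for $T\ge1$
\begin{equation}\label{Kr}
E\Big(\int_T^\infty\varphi(N_u/u)\,\frac{du}u\ \Big|\ N_T\Big)\le C\int\frac{\varphi(r)}{|r-\lambda|}\,dr .
\end{equation}
The substitution $r=k/u$ on each set $\{u:N_u=k\}$ turns the integral on the left into $\int\varphi(r)\,\#\{u\ge T:N_u=ru\}\,dr/r$. Apply the Markov property at the first such $u$, and put $\chi=\lambda/r-1-\ln(\lambda/r)\asymp(r-\lambda)^2$. By Stirling's inequality, the conditional mean of the number of these points is at most
\[
1+\sum_{k\ge1}e^{-\lambda k/r}\frac{(\lambda k/r)^k}{k!}\le1+\sum_{k\ge1}\frac{e^{-k\chi}}{\sqrt{2\pi k}}\le1+\frac1{\sqrt{2\chi}} .
\]
This proves (\ref{Kr}).

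\medskip\noindent{\bf B.} Let ${\mathcal E}_T=\int_T^{2T}e_u\,du/u$. We show that
\begin{equation}\label{block}
E({\mathcal E}_T\mid N_T)\to0\qquad\mbox{as}\quad T\to\infty,\quad\xi_T/T\to0 .
\end{equation}
All probabilities in this step are conditional on $N_T$. Put $D=|\xi_T|+\sqrt T$ and $\delta=D/T$, so that $\delta\to0$. Fix $H\ge4$ and let $T<u\le2T$. By Chebyshev's inequality, $P(|\xi_u|>HD)\le C/H^2$. If $|\xi_T|>\sqrt{HT}$, then $D/H\le|\xi_T|/2$, and the same inequality gives $P(|\xi_u|\le D/H)\le C/H$. If $|\xi_T|\le\sqrt{HT}$, then $D/H\le2\sqrt{T/H}$. The atoms of $N_u$ are at most $C/\sqrt{u-T}$, so in this case
\[
P(|\xi_u|\le D/H)\le C(1+\sqrt{T/H})/\sqrt{u-T}.
\]
On the remaining event $D/H<|\xi_u|\le HD$ we have $\delta/(2H)<|N_u/u-\lambda|\le H\delta$, and $|\xi_u|>1$ once $T\ge H^2$. Hence, by (\ref{Kr}),
\[
E({\mathcal E}_T\mid N_T)\le\frac C{\sqrt H}+\frac C{\sqrt T}+\frac{CH}\delta\int_{|r-\lambda|\le H\delta}|g(r)-V(r-\lambda)|\,dr .
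\]
The last term tends to zero by (\ref{L}). As $H$ is arbitrary, (\ref{block}) follows.

\medskip\noindent{\bf C.} Let $T$ run over the powers of two in $[n\ln^4y,y]$. The part of $[n,y]$ not covered by the intervals $[T,2T]$ contributes $O(\ln\ln y)$ to the integral. Put ${\mathcal E}'_T={\mathcal E}_T1(|\xi_T|\le2T/\ln y)$. By Chernoff's bound,
\[
P(|\xi_T-\xi_1|>T/\ln y)\le2e^{-cT/\ln^2y}\le2e^{-c\ln^2y},
\]
so ${\mathcal E}'_T={\mathcal E}_T$ for all these $T$ outside a negligible event. The variables ${\mathcal E}'_T$ are bounded by a constant. Therefore (\ref{block}) gives, for each fixed $m$ and uniformly in $T$,
\[
E(e^{m{\mathcal E}'_T}\mid N_u,\ u\le T)\le1+o(1),\qquad y\to\infty .
\]
There are $O(\ln y)$ values of $T$, so $E\exp(m\sum_T{\mathcal E}'_T)\le y^{o(1)}$. Markov's inequality with an arbitrarily large $m$ completes the proof.

\medskip
The fourth lemma evaluates the expectation (\ref{FK}) for the step, that is,
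\[
\Phi_n(y)=E\exp\Big(-\int_1^yV(\xi_u)\,\frac{du}u\Big).
\]
Let ${\mathcal A}\psi=\frac12(\psi''-z\psi')$. For $s>-\frac12$ and $z\ge0$ put $\psi_s(z)=e^{z^2/4}D_{-2s}(z)/D_{-2s}(0)$, where $D_{-2s}$ is the parabolic cylinder function. We use the following standard facts \cite[Ch.~12]{NIST}: $\psi_s$ is positive on $[0,\infty)$, and
\begin{equation}\label{psi}
{\mathcal A}\psi_s=s\psi_s,\qquad\psi_s'=-\sqrt2\,G(s)\,\psi_{s+1/2},\qquad\psi_s(z)\asymp(1+z)^{-2s}.
\end{equation}

\begin{lem}\label{L4}
As $y\to\infty$, uniformly in $1\le n\le y$,
\[
\Phi_n(y)=y^{-a+o(1)}\min(1,n^2/y)^{\alpha-a}.
\]
\end{lem}
{\bf Proof. A.} Let $n>\sqrt y$. The exponential martingale inequality gives
\[
P\Big(\inf_{u\le T}\xi_u\le0\Big)\le\exp\big(-(n-\lambda)^2/(2\lambda T)\big).
\]
For $T=y/\ln^2y$ this event is negligible. Outside it, the integral in $\Phi_n(y)$ equals $a\ln y+O(\ln\ln y)$, as required.

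\medskip\noindent{\bf B.} Let $n\le\sqrt y$. Put $\phi(z)=\psi_{a-\alpha}(z)$ for $z\ge0$ and $\phi(z)=\psi_{b-\alpha}(-z)$ for $z\le0$. By (\ref{alpha}) and (\ref{psi}), $\phi\in C^1(\mathbb R)$. Away from zero, ${\mathcal A}\phi=(V-\alpha)\phi$, and the first three derivatives of $\phi$ are bounded in absolute value by $C\phi$. In particular, $\phi(z')\le C\phi(z)$ if $|z'-z|\le\lambda^{-1/2}$.

Let $F(u,\xi)=u^\alpha\phi(z)$, where $z=\delta\xi$ and $\delta=(\lambda u)^{-1/2}$. The generator of $(u,\xi_u)$ takes $F$ to
\[
u^{\alpha-1}\Big(\alpha\phi(z)-\frac z2\phi'(z)+\frac{\phi(z+\delta)-\phi(z)-\delta\phi'(z)}{\delta^2}\Big)=:\frac{\tilde V(u,\xi)}u\,F(u,\xi).
\]
Use Taylor's formula with the third derivative if $|\xi|>1$, and with the second derivative otherwise. We obtain
\[
|\tilde V(u,\xi)-V(\xi)|\le Cu^{-1/2}+C\,1(|\xi|\le1).
\]
Since $\tilde V$ is bounded and $F$ grows polynomially, $F(u,\xi_u)\exp(-\int_1^u\tilde V(v,\xi_v)\,dv/v)$ is a martingale. Thus
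\begin{equation}\label{mart}
E\,\phi\Big(\frac{\xi_y}{\sqrt{\lambda y}}\Big)\exp\Big(-\int_1^y\tilde V(u,\xi_u)\frac{du}u\Big)=y^{-\alpha}\phi\Big(\frac{n-\lambda}{\sqrt\lambda}\Big)\asymp y^{-\alpha}n^{2(\alpha-a)} .
\end{equation}
The inequality $|\xi_u|\le1$ requires $\lambda u\ge n-1$, so $\int_1^n1(|\xi_u|\le1)\,du/u\le C$. Hence, by Lemma \ref{L3}, $\int_1^y|\tilde V-V|\,du/u\le\varepsilon\ln y$ outside a negligible event, for any $\varepsilon>0$. Outside another negligible event $|\xi_y|\le\sqrt y\ln y$, and then the factor $\phi$ on the left of (\ref{mart}) is $y^{o(1)}$. By the Cauchy--Schwarz inequality, negligible events contribute $O(y^{-m})$, for every $m$, both to (\ref{mart}) and to $\Phi_n(y)$. So $\Phi_n(y)=y^{-\alpha+o(1)}n^{2(\alpha-a)}$, which completes the proof.

\medskip
The last lemma computes the constant for Theorem \ref{T3}. Let $\ell=b-a>0$, let $W$ be a Wiener process, and define the nondecreasing function
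\[
U(z)=E\exp\Big(-\ell\int_0^11(z+W_u\le0)\,\frac{du}u\Big),\qquad z>0 .
\]

\begin{lem}\label{L5}
For $0<s<\alpha-a$ we have $U(z)\le C_sz^{2s}$ and
\[
{\mathcal M}(s):=\int_0^\infty\frac{U(z)}{z^{1+2s}}\,dz=\frac{\Gamma(\frac12-s)}{2^{1+s}\sqrt\pi}\cdot\frac{\ell}{s(\ell-s)}\cdot\frac{G(\ell-s)}{G(\ell-s)+G(-s)} .
\]
\end{lem}
{\bf Proof. A.} Let $Z$ be the Ornstein--Uhlenbeck process with generator ${\mathcal A}$ and $Z_0=0$. Put
\[
w(v)=E\exp\Big(-\ell\int_0^v1(Z_r\le0)\,dr\Big),\qquad\hat w(s)=\int_0^\infty e^{-sv}w(v)\,dv .
\]
For $s>0$ and a number $\gamma$, consider the bounded function equal to
\[
\frac1s+\Big(\gamma-\frac1s\Big)\psi_s(z)\quad(z\ge0),\qquad\frac1{s+\ell}+\Big(\gamma-\frac1{s+\ell}\Big)\psi_{s+\ell}(-z)\quad(z\le0).
\]
Away from zero, the operator $s+\ell1(z\le0)-{\mathcal A}$ takes it to $1$. Choose $\gamma$ so that this function is $C^1$. Then It\^o's formula gives $\hat w(s)=\gamma$, that is,
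\begin{equation}\label{res}
\hat w(s)=\frac{G(s)/s+G(s+\ell)/(s+\ell)}{G(s)+G(s+\ell)} .
\end{equation}
The right side is analytic at every real $s>a-\alpha$, since $G(s)/s=\Gamma(s+\frac12)/\Gamma(s+1)$ and the denominator is positive there. By Landau's theorem \cite[Ch.~II, \S5]{Wi}, the abscissa of convergence of the Laplace transform of a nonnegative function is a singular point of the transform. So $\hat w(s)$ is finite and (\ref{res}) holds for all $s>a-\alpha$.

\medskip\noindent{\bf B.} The first zero $T$ of $z+W$ is distributed as $z^2/{\mathcal N}^2$, where ${\mathcal N}$ is standard normal. Given $T$, the process $(z+W_{Te^v})/\sqrt{Te^v}$, $v\ge0$, has the law of $Z$. Hence $U(z)=Ew((\ln({\mathcal N}^2/z^2))^+)$. The substitution $z=|{\mathcal N}|e^{-v/2}$ gives
\[
{\mathcal M}(s)=\tfrac12E|{\mathcal N}|^{-2s}\,\big(s^{-1}+\hat w(-s)\big).
\]
It remains to insert (\ref{res}) and $E|{\mathcal N}|^{-2s}=2^{-s}\Gamma(\frac12-s)/\sqrt\pi$. Finally, monotonicity of $U$ gives $U(z)z^{-2s}/(2s)\le{\mathcal M}(s)$. The proof is complete.

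\section{Proof of Theorem \ref{T1}}
Existence and uniqueness of $\mu$ were shown in Section 3.

\medskip\noindent{\bf I.} Let $0<k<k'<\underline\kappa$. We claim that
\begin{equation}\label{Sb}
S_j(y)\le Cj^{k'}y^{-k'-1},\qquad j\ge1,\ y\ge1 .
\end{equation}
Choose $0<\delta<1$ with $\delta k'\le C_0-1$. For $j\ge y^{1-\delta}$ the claim follows from $S_j(y)\le y^{-C_0}$. For $j<y^{1-\delta}$ and large $y$ it holds with $C=1$. Otherwise, a subsequence along which $\ln j/\ln y$ converges would give $\theta\le1-\delta$ with $\underline I(\theta)\le1+k'(1-\theta)$, contrary to $k'<\underline\kappa$. Bounded values of $y$ only affect the constant.

Let $f(n)=n^{-k-1}$ and $0<\eta<1/2$. Split the sum $Kf(n)$ at $\eta n$ and $(1-\eta)n$. Use (\ref{K2}) and (\ref{Sb}) in the first part, and (\ref{K1}) in the other two. This gives
\[
Kf(n)/f(n)\le C\eta^{k'-k}+C_\eta n^{1-C_0}+(1-\eta)^{-k-1}\omega ,
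\]
which is less than one for a small $\eta$ and all large $n$. By Lemma \ref{L2}, $\nu_n\le Cn^{-k-1}$. Therefore
\[
p(y)\le Cy^{-k'-1}\sum_{j\le y}j^{k'-k-1}+Cy^{-C_0}\sum_{j>y}j^{-k-1}\le Cy^{-k-1},
\]
and $\|\mu^X_t-\mu\|_{TV}=O(t^{-k})$ by Lemma \ref{L1}.

\medskip\noindent{\bf II.} Let $k>\overline\kappa$. Choose $\theta$ with $\overline I(\theta)+\theta k<k+1$, and again put $f(n)=n^{-k-1}$. Keeping only the terms with $n^\theta\le j\le2n^\theta$ and using (\ref{K2}), we get
\[
Kf(n)\ge n^{-\theta k-\overline I(\theta)-o(1)}\ge f(n)
\]
for large $n$. So $\nu_n\ge cn^{-k-1}$ by Lemma \ref{L2}. The terms with $y^\theta\le j\le2y^\theta$ now give $p(y)\ge y^{-k-1}$ for large $y$. By Lemma \ref{L1}, $\|\mu^X_t-\mu\|_{TV}\ge ct^{-k}$ for large $t$. This establishes Theorem \ref{T1}.

\section{Proof of Theorem \ref{T2}}
{\bf I.} Let $n\le y$. Since $\xi_u>0$ for $u<n/\lambda$,
\[
\int_1^y\big(g(N_u/u)-V(\xi_u)\big)\frac{du}u=\int_1^n\big(g(N_u/u)-a\big)\frac{du}u+O\Big(1+\int_n^ye_u\frac{du}u\Big).
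\]
The first term on the right lies between $(\inf g-a)\ln n$ and $(\sup g-a)\ln n$. If $g_\infty$ exists, this term is $(g_\infty-a)\ln n+o(\ln y)$ uniformly over trajectories, because $N_u/u\ge n/u$. Put
\[
I_\gamma(\theta)=a+(\gamma-a)\theta+(\alpha-a)(1-2\theta)^+ .
\]
From (\ref{FK}) and Lemmas \ref{L3} and \ref{L4} we obtain
\[
I_{\inf g}\le\underline I\le\overline I\le I_{\sup g},
\]
and $\underline I=\overline I=I_{g_\infty}$ if $g_\infty$ exists. Note that
\begin{equation}\label{ratio}
\frac{I_\gamma(\theta)-1}{1-\theta}=a-1+\frac{(\gamma-1)\theta+(\alpha-a)(1-2\theta)^+}{1-\theta}.
\end{equation}

\medskip\noindent{\bf II.} If $b\le a$, then $\alpha\le a$. For every $\gamma>1$ the minimum of (\ref{ratio}) is then attained at $\theta=0$ and equals $\alpha-1$. So $\underline\kappa=\overline\kappa=\alpha-1$, and Theorem \ref{T1} applies. By Lebesgue's differentiation theorem, (\ref{L}) holds with $a=b=g(\lambda)$ for almost every $\lambda$. This proves (i).

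In case (ii), take $\gamma=g_\infty$. The function (\ref{ratio}) is increasing on $[\frac12,1)$. On $[0,\frac12]$ it is linear--fractional, hence monotone. Its values at $0$ and $\frac12$ are $\alpha-1$ and $a+g_\infty-2$. Another application of Theorem \ref{T1} completes the proof.

\section{Proof of Theorem \ref{T3}}
Here $C_0=a$, $\rho=\lambda/(a-1)$ and $S_j(y-1)=\Phi_j(y)\le y^{-a}$. By assumption $0<a-1<\alpha-a$, so Lemma \ref{L5} gives
\begin{equation}\label{Theta}
\Theta=\frac{\lambda^a{\mathcal M}(a-1)}{1-\rho}=\frac{\lambda^a{\mathcal M}(a-1)}{d\,(1-\omega)} .
\end{equation}
Put $f_\gamma(n)=n^{1-2a}\ln^\gamma(n+2)$. In steps Ia--Ic we show that for each real $\gamma$
\begin{equation}\label{main}
Kf_\gamma(n)=f_\gamma(n)\Big(\omega+(1-\omega)\Theta2^{-\gamma}+O(1/\ln n)\Big).
\end{equation}
Throughout, $y=n/\lambda$.

\medskip\noindent{\bf Ia.} {\em Levels $j\le n/2$ far from $\sqrt n$.} By (\ref{K2}), Lemma \ref{L4} and the bound $\Phi_j(u)\le u^{-a}$, both $K(j,n)$ and $\Phi_j(y)$ are at most $n^{-a+o(1)}\min(1,j^2/n)^{\alpha-a}$. Let $0<\eta\le0.1$, and sum this bound against $f_\gamma(j)$. The range $j<n^{1/2-\eta}$ gives at most $n^{1-2a-2\eta(\alpha+1-2a)+o(1)}$, and the range $j>n^{1/2+\eta}$ gives at most $n^{1-2a-2\eta(a-1)+o(1)}$. Thus, with some $\delta=\delta(\eta)>0$,
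\begin{equation}\label{far}
\sum_{j\le n/2,\ |\ln j/\ln n-1/2|>\eta}f_\gamma(j)\big(K(j,n)+\Phi_j(y)\big)=O(n^{-\delta}f_\gamma(n)).
\end{equation}

\medskip\noindent{\bf Ib.} {\em Levels $n^{0.4}\le j\le n^{0.6}$.} We use the Koml\'os--Major--Tusn\'ady theorem in the following form \cite[Ch.~7, \S5]{EK}. A Poisson process $\Pi$ of rate $\lambda$ and a Wiener process $W$ can be defined on one space so that
\[
P\Big(\sup_{u\le y}|\Pi(u)-\lambda u-\sqrt\lambda W_u|>C\ln y+r\Big)\le Ce^{-cr},\qquad y\ge2,\ r>0 .
\]
Take $N_u=j+\Pi(u)-\Pi(1)$. Outside a negligible event, $j+\sqrt\lambda W_u$ is positive on $[0,1]$ and differs from $\xi_u$ by at most $\ln^2y$ on $[1,y]$. The indicators $1(\xi_u\le0)$ and $1(j+\sqrt\lambda W_u\le0)$ can then differ only if $|j+\sqrt\lambda W_u|\le\ln^2y$. Further,
\[
\int_0^\infty P\big(|j+\sqrt\lambda W_u|\le\ln^2y\big)\frac{du}u\le C\ln^2y\int_0^\infty e^{-j^2/(8\lambda u)}\frac{du}{u^{3/2}}\le\frac{C\ln^2y}j .
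\]
By Brownian scaling it follows that
\begin{equation}\label{scal}
\Phi_j(y)=(\lambda/n)^a\big(U(j/\sqrt n)+O(n^{-1/3})\big).
\end{equation}

We have $q_j(n)=E\exp(-\int_1^{u^*}V(\xi_u)\,du/u)$, where $u^*$ is the moment when $N$ reaches $n+1$. Outside a negligible event $|u^*-y|\le n^{2/3}$, and then replacing $u^*$ by $y$ changes the integral by $O(n^{-1/3})$. So $q_j(n)$ also equals the right side of (\ref{scal}).

Write $z=j/\sqrt n$. In the present range,
\[
f_\gamma(j)=n^{1/2-a}z^{1-2a}\,2^{-\gamma}\ln^\gamma(n+2)\Big(1+O\Big(\frac{1+|\ln z|}{\ln n}\Big)\Big).
\]
The function $z^{1-2a}U(z)$ has variation $O(n^{0.2})$ on $[n^{-0.1},n^{0.1}]$, so its Riemann sum with mesh $n^{-1/2}$ differs from its integral by $O(n^{-0.3})$. The error term of (\ref{scal}) contributes $O(n^{0.1-1/3})$ to this sum. By Lemma \ref{L5}, $U(z)\le C\min(1,z^{2s})$ with some $s>a-1$. Hence the integral outside $[n^{-0.1},n^{0.1}]$ is bounded by a negative power of $n$, and the Riemann sums of $(1+|\ln z|)z^{1-2a}U(z)$ are bounded. Altogether,
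\begin{equation}\label{centre}
\sum_{n^{0.4}\le j\le n^{0.6}}f_\gamma(j)q_j(n)=f_\gamma(n)\big(\lambda^a{\mathcal M}(a-1)2^{-\gamma}+O(1/\ln n)\big),
\end{equation}
and the same holds with $\Phi_j(y)$ in place of $q_j(n)$.

\medskip\noindent{\bf Ic.} {\em Levels $j>n/2$.} A service started at the level $j$ has intensity $a/(1+x)$ as long as $1+x<j/\lambda$. So $A=\hat A_1$ with probability $1-O(n^{-a})$, whence
\[
d_n=d+O(n^{-a}),\qquad K(j,n)=d^{-1}P(\hat A_1>n-j)+O(n^{-a}).
\]
We have $f_\gamma(j)/f_\gamma(n)=1+O((n-j)/n)$ and $P(\hat A_1>l)\le Cl^{-a}$ with $1<a<2$. Therefore these levels contribute $f_\gamma(n)(\omega+O(n^{1-a}))$ to $Kf_\gamma(n)$. Together with (\ref{Theta}), (\ref{far}) for $\eta=0.1$, and (\ref{centre}), this proves (\ref{main}).

\medskip\noindent{\bf II.} Let $\beta=\log_2\Theta$. By (\ref{main}),
\[
Kf_\beta=f_\beta+O(f_{\beta-1}),\qquad Kf_{\beta-1/2}=\big(\omega+(1-\omega)\sqrt2+o(1)\big)f_{\beta-1/2},
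\]
and $\omega+(1-\omega)\sqrt2>1$. The functions $f^\pm=f_\beta\pm f_{\beta-1/2}$ are positive, and for large $n$ they satisfy $Kf^-\le f^-$ and $Kf^+\ge f^+$. Lemma \ref{L2} gives
\begin{equation}\label{nu}
\nu_n\asymp f_\beta(n).
\end{equation}

Now consider $p(y-1)=\sum_j\nu_j\Phi_j(y)$. By (\ref{far}), (\ref{centre}) and (\ref{nu}), the sum over $j\le n/2$ is of exact order $f_\beta(n)$. The remaining terms give at most $n^{2-3a+o(1)}=o(f_\beta(n))$. Since $p$ is monotone, we conclude that $p(u)\asymp u^{1-2a}\ln^\beta u$ for all $u\ge2$. Both bounds of Theorem \ref{T3} now follow from Lemma \ref{L1}.

\section{Proof of Corollary \ref{C1}}
{\bf I.} Take a service started at a level $j<n$. It can be the parent of a service started at $n$ only if it leaves at least $n$ customers behind, which has probability $q_j(n)$. In this case the chain of starting levels comes down to $n$, and each visit to $n$ is followed by the step to $n-1$ with probability $d_n$. The children at the level $n$ are exactly the visits before the first such step. So, given the past up to the start of the service, the mean number of these children is $K(j,n)$.

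By the renewal--reward theorem, $Q_n(J_1=j_1,\dots,J_r=j_r)$ therefore equals
\[
\nu_{j_r}K(j_r,j_{r-1})\cdots K(j_1,n)/\nu_n .
\]
In other words, $(J_i)$ is a Markov chain which passes from $m$ to $j<m$ with probability $\nu_jK(j,m)/\nu_m$.

\medskip\noindent{\bf II.} Fix $0<\eta\le0.1$. Call a step $m\to j$ {\em short} if $m-j\le\sqrt m$, and {\em regular} if $m^{1/2-\eta}\le j\le m^{1/2+\eta}$. By (\ref{K1}), (\ref{far}) and (\ref{nu}), a step from $m$ is of neither kind with probability $O(m^{-\delta})$ for some $\delta>0$.

For large $m$, a run of $l=\lceil\ln^2m\rceil$ short steps from $m$ stays above $m/2$. The ratios of the $\nu$'s along the run telescope, so by (\ref{K1}) and (\ref{nu}) the probability of such a run is at most $C\omega^l$. Thus, with probability $1-O(m^{-\delta/2})$, the chain started at $m$ makes fewer than $l$ short steps and then a regular one, which ends in $[m^{1/2-2\eta},m^{1/2+2\eta}]$. Exactly one step of such a round is counted in $L$.

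Repeat these rounds until the level falls below a large constant $m_0$. Their starting levels decrease at least geometrically, so the total probability of a failure is $O(m_0^{-\delta/2})$, uniformly in $n$. At most $m_0$ steps remain afterwards. If there is no failure, then
\[
\frac{\ln\ln n}{|\ln(\frac12-2\eta)|}-C_{m_0}\le L\le\frac{\ln\ln n}{|\ln(\frac12+2\eta)|}+C_{m_0}.
\]
Letting $n\to\infty$, then $m_0\to\infty$, and finally $\eta\to0$, we obtain the corollary.

\end{document}
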